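# A Capacity Law for the Tradeoff Between Robustness and Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Wang and Liu observed that adversarial training (AT) with a larger perturbation radius raises both the average robust accuracy and its variance across classes. Existing proofs of this effect start from overlapping classes that are already unequal. We show that a limit on model size alone forces the tradeoff, for every architecture, on classes that are balanced, exchangeable and separable. We also determine the tradeoff exactly. Let each class be generated by $n$ independent Gaussian weights, a model that covers Gaussian mixtures and random manifolds. To first order for many classes, a model of $B$ nats can give the classes $\ell_2$ margins $r_1,\dots,r_L$ if and only if $\sum_i\frac12\log\frac1{1-2r_i^2}\le B/n$. A model that is too small must therefore abandon whole classes. When inputs vary in contrast, every optimal scale-invariant model shows the observed trend: at a fixed test radius, the mean and variance of class-wise robust accuracy both increase with the training radius. We also find the exact cost of a robust class under $\ell_\infty$ attacks in a many-class Gaussian model.

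## 1 Introduction

Small perturbations of the input can change the prediction of a deep network, and adversarial training (AT) is the standard defense [12]. Its benefit is uneven: some classes become much more robust than others [2, 17, 22].

Ma, Wang and Liu [11] studied how this disparity depends on the training radius. At a fixed test radius, a larger training radius improved the average robust accuracy and increased the variance of class-wise robust accuracy (VCRA). Some classes lost accuracy while others gained. They explained this with a linear classifier on two overlapping Gaussian classes of unequal prior or variance. Their benchmarks, however, are balanced, and the growth of the variance differs between their networks. This suggests the following question.

> Can a larger radius force a tradeoff between average robustness and robust fairness on every architecture, even when the classes are equally frequent, statistically alike and separable at that radius? If so, how severe is it?

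We answer both parts. A margin has a price in stored information. For a class described by $n$ Gaussian weights, margin $r$ costs $n\rho(r)$ nats, where

$$\rho(r)=\tfrac12\log\frac1{1-2r^2},\qquad 0\le r<1/\sqrt2 .$$

Different classes are at distance about $\sqrt2$, so this covers every radius at which they can be separated. A concentrated class is robust either almost everywhere or almost nowhere. Spreading a small budget evenly then protects no class, while concentrating it protects some. Our contributions are as follows.

- We bound the sum of squared class margins by the model size, for any norm and any architecture, assuming only concentration (Theorem 5.2).
- We prove that $\rho$ is the exact price, by a non-asymptotic converse and a matching construction (Theorems 5.3 and 5.4).
- We deduce a sharp tradeoff between average robust accuracy and VCRA. We also derive the dependence on the training radius seen in [11], without any asymmetry between classes (Theorems 5.5 and 5.6).
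- We find the exact price under $\ell_\infty$ attacks for a many-class version of the model in [11] (Theorem 6.1).

## 2 Related Work

**Robust fairness.** The analyses in [4, 8, 11, 22] trace disparity to unequal priors, variances or positions of overlapping classes. In those models the optimal robust classifier is itself unfair. In ours a fair and robust classifier exists but is too large to store. Hooker et al. [7] found empirically that compression harms classes unevenly, and Zietlow et al. [23] found that fairness methods often act by lowering accuracy.

**Robustness and model size.** The need for capacity was observed in [12] and studied in [14]. Bubeck and Sellke [3] bound the Lipschitz constant of any model that fits noisy labels in terms of its number of parameters. Li et al. [9] prove exponential size lower bounds for robust ReLU networks on worst-case data. These results concern orders of magnitude and do not describe how robustness is divided among classes. Theorem 5.2 adapts the argument of [3], with classes in place of samples. To our knowledge, the exact prices and the resulting tradeoffs are new. Concentration in generative models was applied to robustness in [5].

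**Information theory.** The storage needed to recognize random patterns without an adversary is studied in [20, 21]. Steiner [18] showed that a signal set with limited average energy can gain by abandoning messages, which is an analogue of abandoning classes. Our converses use change of measure and the transportation method [13, 19]. The converse for $\ell_\infty$ is in the spirit of [1, 10]. Our construction uses rejection sampling as in [6].

## 3 Notation and Definition

A classifier is a Borel map $f:\mathbb R^d\to\{1,\dots,L\}$, with $L\ge2$. The classes are equally likely, and class $i$ has input distribution $P_i$. We write $\|\cdot\|$ for the attack norm, $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal c.d.f.

**Robust accuracy.** Let $a_i=a_i(f,\epsilon)$ be the probability, for $x\sim P_i$, that $f(x')=i$ whenever $\|x'-x\|\le\epsilon$. Put

$$\bar a=\frac1L\sum_i a_i,\qquad \mathrm{VCRA}=\frac1L\sum_i(a_i-\bar a)^2 .$$

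**Class margin.** Let $M_i(x)$ be $\operatorname{dist}(x,\{f\ne i\})-\operatorname{dist}(x,\{f=i\})$, clipped to $[-1,1]$. This function is 1-Lipschitz, and $M_i(x)+M_j(x)\le0$ for $i\ne j$. Hence

$$M_i(x)+M_j(x')\le\|x-x'\|\qquad(i\ne j).\tag{1}$$

The *margin* of class $i$ is $r_i=r_i(f)=\int M_i\,dP_i$. Its *spread* $s_i^2$ is the supremum of the variances of 1-Lipschitz functions under $P_i$. For $0<\epsilon<1$ we have $P_i(M_i>\epsilon)\le a_i\le P_i(M_i\ge\epsilon)$, so Chebyshev's inequality gives

$$\big|a_i(f,\epsilon)-\mathbb 1(r_i>\epsilon)\big|\le \frac{s_i^2}{(r_i-\epsilon)^2}.\tag{2}$$

**Model size.** A *family of size $B$* is a set $\mathcal F$ of at most $e^B$ classifiers, fixed before the classes are drawn. Any architecture whose trainable weights occupy $B/\log2$ bits is such a family. The learner may know $P_1,\dots,P_L$ exactly and choose any $f\in\mathcal F$. Our converses therefore hold for every training method and every sample size. We call $f$ *scale-invariant* if $f(cx)=f(x)$ for all $c>0$, as for ReLU networks without biases.

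## 4 Two Examples

The numbers in this section are limits computed from the theorems below.

Take ten Gaussian classes with random means, and models of size $B=n$. At radius $0.3$ all ten classes can be robust. At radius $0.4$ at most six can be, and at radius $0.5$ at most three. These numbers are attained. In the last two cases every model has worst-class robust accuracy tending to zero, although a larger model could classify all ten classes robustly.

Table 1 follows the protocol of [11], fixing the test radius and varying the training radius. The mean and the variance rise together, because AT gives larger margins to fewer classes.

Table 1: Optimal AT in Theorem 5.6, with $b=0.03$, $H(t)=1/(1+t^4)$ and $\epsilon_{test}=0.4$.

| $\epsilon_{train}$ | fraction of classes served | their robust accuracy (%) | $\bar a$ (%) | VCRA ($10^{-2}$) |
|---|---|---|---|---|
| 0.1 | 1.00 | 3.2 | 3.2 | 0 |
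| 0.2 | 0.75 | 5.4 | 4.1 | 0.06 |
| 0.3 | 0.34 | 20.7 | 7.0 | 0.96 |
| 0.4 | 0.19 | 41.3 | 7.9 | 2.65 |

## 5 Theoretical Analysis

We model the classes by a generator with a shared trunk and a random last layer for each class. Except in Theorem 5.2, the attack norm in this section is Euclidean.

**Definition 5.1.** (Generative classes). Let $z$ be a latent variable, and let $\varphi(z)\in\mathbb R^N$ satisfy $|\varphi|=1$ and $\mathbb E\varphi\varphi^\top=I/N$. Let $W_1,\dots,W_L\in\mathbb R^{d\times N}$ have independent $\mathcal N(0,1/d)$ entries. Given $W_i$, the distribution $P_i$ is the law of

$$x=W_i\varphi(z)+\sigma\xi/\sqrt d,$$

where $\xi\sim\mathcal N(0,I_d)$ is independent of $z$. Each class has $n=dN$ weights.

In asymptotic statements, $d\to\infty$ with $\sigma$ fixed. The map $\varphi$ and its dimension $N$ may depend on $d$, and $L$ is fixed or tends to infinity. Random error terms $o(1)$ tend to zero in probability. We use two conditions.

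- **(C1)** $\log L=o(d)$, and there are finite sets $\mathcal U$ of unit vectors with $\log|\mathcal U|=o(d)$ and $\operatorname{dist}(\varphi(z),\mathcal U)\to0$ in probability.
- **(C2)** The classes are concentrated: $\mathbb E s_i^2\to0$.

The choice $\varphi\equiv1$ gives a *Gaussian mixture* with random means. For a random manifold, let $z$ be uniform on the unit sphere of $\mathbb R^\kappa$, and let $\sqrt N\varphi$ be an orthonormal basis of the spherical harmonics of degree $q$. If $\log L=o(d)$, both conditions hold for the mixture, and they hold for the manifold when $q=o(\kappa)$ and $\kappa\log d=o(d)$ (Appendix A.6). Thus $n$ can be much larger than $d$. For example, $d=3072$, $\kappa=30$ and $q=3$ give $n\approx1.5\times10^7$.

### 5.1 A Universal Bound

The first result does not require Definition 5.1.

**Theorem 5.2.** *Fix any norm. Let $P_1,\dots,P_L$ be i.i.d. random distributions such that, for every bounded 1-Lipschitz $h$ and every $t>0$,*

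$$\mathbb P\Big(\int h\,dP_i-\mathbb E\int h\,dP_i>t\Big)\le e^{-t^2/(2\tau^2)}.$$

*Let $\mathcal F$ have size $B$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\sum_i(r_i)_+^2-\max_i(r_i)_+^2\le4\tau^2\big(B+L\log2+\log(1/\delta)\big).$$

The proof is in Appendix A.1. Generative classes satisfy the hypothesis with $\tau^2=1/n$. So all classes but one draw their margins from a common budget.

### 5.2 The Exact Price of a Margin

The next two theorems are our main result.

**Theorem 5.3.** *Consider generative classes and a family $\mathcal F$ of size $B$. Fix $\epsilon_1,\dots,\epsilon_J\in(0,1/\sqrt2)$ and $\eta>0$. With probability at least $1-JL^2e^{-n\eta^2/8}$, the following holds for every $f\in\mathcal F$. If $T_1,\dots,T_J$ are disjoint sets of classes and $r_i(f)\ge\epsilon_l+\eta$ for all $i\in T_l$ and all $l$, then*

$$\sum_{l=1}^J(|T_l|-1)_+\,\rho(\epsilon_l)\le B/n.\tag{3}$$

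**Theorem 5.4.** *Assume (C1). Fix $\epsilon_1,\dots,\epsilon_J$ and $\eta$ as above, and prescribe disjoint sets $T_1,\dots,T_J$. There is a family of scale-invariant classifiers of size*

$$B\le(1+\eta)\,n\sum_l|T_l|\,\rho(\epsilon_l)$$

*that, with probability tending to one, contains a classifier with $r_i\ge\epsilon_l-\eta$ for all $i\in T_l$ and all $l$, apart from $o(L)$ exceptions. If $L$ is fixed there are no exceptions. For the Gaussian mixture with $L$ fixed and $J=1$, the factor $|T_1|$ can be replaced by $(|T_1|-1)_+$.*

The proofs are in Appendices A.2 and A.3. With many classes, the two theorems identify the attainable margin profiles. For the Gaussian mixture they are also exact for each fixed number of classes: giving $k$ classes margin $\epsilon$ costs $(k-1)n\rho(\epsilon)$ nats, to first order.

The price $\rho(r)$ is Shannon's rate–distortion function of a standard Gaussian at distortion $1-2r^2$. Thus no architecture does better, to first order, than one that stores an optimally compressed generator for each class it protects.

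### 5.3 Tradeoff between Average Robustness and Robust Fairness

Write $B=bLn$ with $b>0$ fixed.

**Theorem 5.5.** *Assume (C1) and (C2), and let $0<\epsilon<1/\sqrt2$. Put*

$$p=\min\Big\{1,\frac b{\rho(\epsilon)}\Big\}\ \text{ if }L\to\infty,\qquad p=\min\Big\{1,\frac{1+\lfloor bL/\rho(\epsilon)\rfloor}L\Big\}\ \text{ if }L\text{ is fixed}.$$

*For every family of size $B$, uniformly over its members,*

$$\bar a\le p+o(1),\qquad \mathrm{VCRA}\ge\Big(\frac1p-1\Big)\bar a^2-o(1).\tag{4}$$

*If $p<1$, then also $\min_i a_i=o(1)$. When $L\to\infty$, some family of size $B$ attains both bounds in (4) at once. The same holds for the Gaussian mixture with $L$ fixed, provided $bL/\rho(\epsilon)$ is not an integer.*

The proof is in Appendix A.4. Small radii have $p=1$ and no tradeoff. Once $p<1$, the unavoidable variance grows with the average accuracy and with the radius.

Reweighting, class-dependent radii and the variance penalty of [11] all select a member of the same family, so they obey (4). They may improve a model that lies above the curve in (4). On the curve, they can lower the variance only by lowering the mean. None of them can rescue the worst class.

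Condition (C2) cannot be dropped. Suppose that $\varphi(z)$ is a uniformly random coordinate vector, where $N\to\infty$ and $\log N=o(d)$. Each class then consists of $N$ unrelated Gaussian modes. Theorem 5.4, applied to the modes, protects the same fraction of every class.

We now separate the training and test radii. To make robust accuracy vary gradually with the margin, multiply each input by an independent *contrast* $S>0$. Let $H(t)=\mathbb P(S>t)$. Assume that $\log H(e^y)$ is finite, continuously differentiable and strictly concave on $\mathbb R$, and that $t^2H(t)\to0$ as $t\to\infty$. Log-normal and exponential contrasts qualify. Define

$$r^*(\epsilon)=\operatorname*{arg\,max}_{0<r<1/\sqrt2}\frac{H(\epsilon/r)}{\rho(r)} .$$

**Theorem 5.6.** *Assume (C1), (C2) and $L\to\infty$. Consider inputs with contrast, and scale-invariant families of size $bLn$. For $\epsilon_{train}>0$ put*

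$$r=\max\{r^*(\epsilon_{train}),\rho^{-1}(b)\},\qquad p=b/\rho(r).$$

*(i) The best attainable average robust accuracy at radius $\epsilon_{train}$ is $pH(\epsilon_{train}/r)+o(1)$.*

*(ii) Take any model that attains this value, and any $\epsilon_{test}>0$. The empirical distribution of its class-wise robust accuracies at radius $\epsilon_{test}$ converges to the law with mass $p$ at $H(\epsilon_{test}/r)$ and mass $1-p$ at zero. Hence*

$$\bar a\to pH(\epsilon_{test}/r),\qquad\mathrm{VCRA}\to p(1-p)H(\epsilon_{test}/r)^2 .$$

*(iii) Let $\epsilon_{train}$ increase in $(0,\epsilon_{test}]$. While $r^*(\epsilon_{train})\le\rho^{-1}(b)$, which holds for small $\epsilon_{train}$, the first limit is constant and the second is zero. After that, both are strictly increasing.*

The proof is in Appendix A.5. Part (iii) is the phenomenon reported in [11]. Here it holds although no class is rarer or harder than another.

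## 6 The $\ell_\infty$ Attack

The model of [11] has means whose coordinates are equal in magnitude, Gaussian noise and an $\ell_\infty$ attack. We extend it to many classes by taking $P_i=\mathcal N(v_i,\sigma^2I_d)$, with the $v_i$ independent and uniform on $\{\pm\mu\}^d$. In this section assume

$$L\to\infty,\qquad\mu/\sigma\to0,\qquad d\mu^2/(\sigma^2\log L)\to\infty .$$

Each feature is then weak, but together the features separate the classes. Let $\epsilon=u\mu$ with $u\in[0,1)$ fixed, and define

$$I(\beta)=\frac{(1+\beta)\log(1+\beta)+(1-\beta)\log(1-\beta)}2,$$

$$c(u)=\inf_{u<\beta<1}\frac{I(\beta)}{(\beta-u)^2},\qquad R_\infty=\frac{2\sigma^2\log L}{\mu^2}\,c(u).$$

**Theorem 6.1.** *Let $B=pLR_\infty$ with $p\in(0,1)$ fixed. For every fixed $a>0$ and every family of size $B$, uniformly over its members, at most $(p+o(1))L$ classes have $\ell_\infty$-robust accuracy at least $a$. Conversely, some family of linear classifiers of size $B$ gives robust accuracy $1-o(1)$ to $(p-o(1))L$ classes, with probability tending to one. In particular, (4) holds and is attained.*

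The proof is in Appendix B. The constant $c(u)$ increases from $1/2$ at $u=0$ and behaves like $\log2/(1-u)^2$ as $u\to1$. So any budget that is a fixed multiple of what natural classification needs becomes insufficient at some $\epsilon<\mu$. Beyond that radius, classes must be abandoned.

## 7 Conclusion

Limited model size forces a tradeoff between average robustness and robust fairness, even for exchangeable and separable classes. We found its exact form under $\ell_2$ and $\ell_\infty$ attacks, and derived from the $\ell_2$ law the observed effect of the training radius.

The results have limits. Size is measured in stored bits, not in real parameters of unlimited precision. The exact constants depend on the stated priors, and the $\ell_\infty$ result needs many classes. Theorem 5.6 describes models that reach the optimum. We have not measured how much of the disparity in trained networks comes from this mechanism.

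# A Proofs for Section 5

We use three standard facts. In the first two, $h$ is 1-Lipschitz for the Euclidean norm.

- **(F1)** If $G\sim\mathcal N(w,\theta I)$, then $\mathbb P(h(G)>\mathbb Eh(G)+t)\le e^{-t^2/(2\theta)}$.
- **(F2)** If $\nu$ has density $e^{-V}$ with $\nabla^2V\succeq I/\theta$, then $\operatorname{Var}_\nu h\le\theta$. Moreover, $\mathcal W_2^2(\nu',\nu)\le2\theta\,\mathrm{KL}(\nu'\|\nu)$ for every $\nu'$, where $\mathcal W_2$ is the Wasserstein distance [15, 19].
- **(F3)** If $\Omega$ is neither null nor conull and $\xi$ is standard Gaussian, then $y\mapsto\Phi^{-1}(\mathbb P(y+s\xi\in\Omega))$ is $(1/s)$-Lipschitz [16].

For generative classes, regard $v_i=W_i/\sqrt N$ as a vector in $\mathbb R^n$. Its law is $\mathcal N(0,I/n)$. Since $\mathbb E\varphi\varphi^\top=I/N$, any two weight matrices satisfy

$$\mathbb E_z|W\varphi(z)-W'\varphi(z)|\le|v-v'|.\tag{5}$$

Thus $\int h\,dP_i$ is 1-Lipschitz in $v_i$, and (F1) gives $\tau^2=1/n$ in Theorem 5.2.

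## A.1 Proof of Theorem 5.2

Fix $f$. The margins $r_i$ are independent. The $P_i$ have a common law and $M_i+M_j\le0$, so $\mathbb Er_i+\mathbb Er_j\le0$ for $i\ne j$. Hence $\mathbb Er_i\le0$ for all $i$ except possibly one index $i_0$.

For $i\ne i_0$ and $y\ge1$, the hypothesis gives $\mathbb P\big(e^{(r_i)_+^2/(4\tau^2)}>y\big)\le y^{-2}$. Therefore $\mathbb Ee^{(r_i)_+^2/(4\tau^2)}\le2$. By Markov's inequality,

$$\mathbb P\Big(\sum_{i\ne i_0}(r_i)_+^2>4\tau^2t\Big)\le2^Le^{-t}.$$

A union bound over $\mathcal F$ completes the proof. $\square$

## A.2 Proof of Theorem 5.3

Concentration alone gives the price $\epsilon^2$ in place of $\rho(\epsilon)$. To obtain the exact price, we exclude weights that are atypically far apart, and compare the prior with a law under which the classes are correlated.

**Lemma A.1.** *Let $0<\epsilon<1/\sqrt2$, $\eta>0$ and $k\ge2$. Let $A_1,\dots,A_k\subset\mathbb R^n$ be closed sets at pairwise distance at least $2(\epsilon+\eta)$. For independent $v_i\sim\mathcal N(0,I/n)$,*

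$$\mathbb P\big(v_i\in A_i\text{ and }|v_i-v_j|\le\sqrt2(1+\eta/2)\text{ for all }i,j\big)\le e^{-(k-1)n(\rho(\epsilon)+3\eta^2/4)}.$$

*Proof.* We may assume that every $A_i$ has positive measure. Put $D=1-2\epsilon^2$ and $\gamma_w=\mathcal N(w,DI/n)$.

For any point $g$, let $y_i\in A_i$ be nearest to $g$. Then

$$\sum_i\operatorname{dist}(g,A_i)^2\ge\frac1k\sum_{i<j}|y_i-y_j|^2\ge2(k-1)(\epsilon+\eta)^2 .$$

Applying (F2) to $\gamma_w$ conditioned on $A_i$ gives

$$\int\operatorname{dist}(g,A_i)^2\,d\gamma_w(g)\le\frac{2D}n\log\frac1{\gamma_w(A_i)}.$$

Summing over $i$, we obtain for every $w$

$$\prod_i\gamma_w(A_i)\le e^{-(k-1)n(\epsilon+\eta)^2/D}.\tag{6}$$

Define a law $\widetilde{\mathbb P}$ by drawing $w\sim\mathcal N(0,2\epsilon^2I/(kn))$ and then drawing $v_1,\dots,v_k$ independently from $\gamma_w$. The right side of (6) bounds $\widetilde{\mathbb P}(v_i\in A_i\ \forall i)$.

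Let $\bar v=\frac1k\sum_iv_i$, and complete $\sqrt k\,\bar v$ to an orthogonal change of variables by $k-1$ contrasts. Under both laws these $k$ vectors are independent, and $\sqrt k\,\bar v\sim\mathcal N(0,I/n)$. Each contrast has covariance $I/n$ under $\mathbb P$ and $DI/n$ under $\widetilde{\mathbb P}$. Hence

$$\frac{d\mathbb P}{d\widetilde{\mathbb P}}=\exp\Big(-(k-1)n\rho(\epsilon)+\frac{n\epsilon^2}D\sum_i|v_i-\bar v|^2\Big).$$

On the event in the lemma,

$$\sum_i|v_i-\bar v|^2=\frac1k\sum_{i<j}|v_i-v_j|^2\le(k-1)(1+\eta/2)^2.$$

The probability of that event is therefore at most

$$\exp\Big(-(k-1)n\Big[\rho(\epsilon)+\frac{(\epsilon+\eta)^2-\epsilon^2(1+\eta/2)^2}D\Big]\Big).$$

Since $\epsilon,D\le1$, the fraction is at least $(\epsilon+\eta)^2-(\epsilon+\eta/2)^2\ge3\eta^2/4$. $\square$

*Proof of the theorem.* Put $\omega=e^{-n\eta^2/8}$. We may assume $JL^2\omega<1$. Let $\mathcal E$ be the event that $|v_i-v_j|\le\sqrt2(1+\eta/2)$ for all pairs. By (F1), $\mathbb P(\mathcal E^c)\le L^2\omega/2$.

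Fix $f$. Then $r_i=h_i(v_i)$ for a deterministic continuous function $h_i$. Use the same $z$ and $\xi$ for two classes. By (1) and (5),

$$h_i(v)+h_j(v')\le|v-v'|\qquad(i\ne j).$$

So, for each $l$, the sets $\{h_i\ge\epsilon_l+\eta\}$ are at pairwise distance at least $2(\epsilon_l+\eta)$.

Fix disjoint sets $T_l$ that violate (3), and replace any singleton by the empty set. Put $t=\sum_l(|T_l|-1)_+\ge1$. Different groups involve independent weights. By Lemma A.1, the probability that $\mathcal E$ holds and $f$ has the required margins is at most $e^{-B}\omega^{6t}$.

The groups contain at most $2t$ classes, so there are at most $(2JL)^{2t}$ choices of groups for each $t$. Our assumption gives $4J^2L^2\omega^2\le1$ and $\omega\le1/4$. Summing over $f$ and over the groups bounds the failure probability by

$$\frac{L^2\omega}2+\sum_{t\ge1}(4J^2L^2\omega^6)^t\le\frac{L^2\omega}2+\omega\le JL^2\omega.\qquad\square$$

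## A.3 Proof of Theorem 5.4

**Compression.** Fix $\epsilon$. Call a pair of matrices $(W,U)$ *ideal* if $U$ and $W-U$ are independent, with i.i.d. centered Gaussian entries of variances $2\epsilon^2/d$ and $(1-2\epsilon^2)/d$ respectively. Let $\iota(W,U)$ be the log density of the joint law relative to the product of its marginals. Summing over entries shows that $\iota$ has mean $n\rho(\epsilon)$ and variance $2\epsilon^2n$. Put $\Gamma=(1+\eta/4)n\rho(\epsilon)$. By Chebyshev's inequality, $\alpha(W)=\mathbb P(\iota\le\Gamma\mid W)$ tends to one in probability.

Independently of $W$, draw a codebook of $m=\lceil e^{(1+\eta/2)n\rho(\epsilon)}\rceil$ matrices from the law of $U$. Accept each codeword independently with probability $e^{\iota-\Gamma}\mathbb 1(\iota\le\Gamma)$. Given $W$, the probability that none is accepted is $(1-e^{-\Gamma}\alpha(W))^m=o(1)$. The first accepted codeword has the ideal conditional law given $W$ and $\iota\le\Gamma$.

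With probability $\alpha(W)$, let $U$ be this codeword, or a fresh sample from the same law if none was accepted. Otherwise draw $U$ from the ideal conditional law given $W$ and $\iota>\Gamma$. Then $(W,U)$ is exactly ideal, and $U$ belongs to the codebook with probability $1-o(1)$.

**The family.** Do this independently for each $i\in T_l$, with $\epsilon=\epsilon_l$. A member of the family either omits class $i$ or assigns it a codeword $U_i$. The templates of a retained class are the unit vectors $U_iu/|U_iu|$ for $u\in\mathcal U$. The classifier returns the label of the template having the largest inner product with $x$. Ties go to the smallest label, and the classifier is constant if all classes are omitted. It is scale-invariant. There are $m+1$ options for each class, so the family has the stated size for large $d$.

Choose the member that uses the ideal $U_i$ when it is in the codebook, and omits class $i$ otherwise.

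**The margins.** Draw $x$ from class $i\in T_l$. Let $u\in\mathcal U$ be nearest to $\varphi(z)$, and let $t=U_iu/|U_iu|$. The law of large numbers over the $d$ rows gives, in probability,

$$\langle U_iu,x\rangle\to2\epsilon_l^2,\qquad|U_iu|^2\to2\epsilon_l^2,\qquad|x|^2\to1+\sigma^2 .$$

Thus $\langle t,x\rangle\to\sqrt2\epsilon_l$.

Every template $t'$ formed from an ideal $U_j$ with $j\ne i$ is uniform on the sphere and independent of $(x,t)$. There are at most $L|\mathcal U|=e^{o(d)}$ such templates. Concentration on the sphere and a union bound show that all $\langle t',x\rangle$ and $\langle t',t\rangle$ are simultaneously $o(1)$. Hence, uniformly in $t'$,

$$\frac{\langle t-t',x\rangle}{|t-t'|}=\epsilon_l+o(1).$$

If class $i$ is retained, this implies $M_i(x)\ge\epsilon_l-o(1)$. Since $M_i\ge-1$, Markov's inequality gives $\mathbb P(r_i<\epsilon_l-\eta)\to0$, uniformly in $i$. The expected number of exceptions is therefore $o(L)$. The codebooks are independent of the weights, so we can fix them by averaging.

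**The Gaussian mixture.** Let $T_1=\{1,\dots,k\}$ and $\epsilon=\epsilon_1$. If $k\le1$, use a constant classifier. Otherwise take a $k\times(k-1)$ matrix with orthonormal columns orthogonal to $(1,\dots,1)$. Its rows satisfy $\langle c_i,c_j\rangle=\delta_{ij}-1/k$.

The vectors $G_s=\sum_ic_{is}W_i$ are independent $\mathcal N(0,I/d)$ vectors, independent of the average $\bar W$, and $W_i=\bar W+\sum_sc_{is}G_s$. Compress these $k-1$ vectors to $U_s$ as above, and use the templates $t_i=\sum_sc_{is}U_s$. For $x$ in class $i$ and $j\ne i$, the law of large numbers gives $\langle t_i-t_j,x\rangle\to2\epsilon^2$ and $|t_i-t_j|\to2\epsilon$. The margins again tend to $\epsilon$, using only $k-1$ codebooks. $\square$

## A.4 Proof of Theorem 5.5

Fix a small $\eta>0$, and let $T=\{i:r_i\ge\epsilon-\eta\}$. Apply Theorem 5.3 with $J=1$ and $\epsilon_1=\epsilon-2\eta$. With probability tending to one, every $f$ satisfies

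$$|T|\le1+\lfloor bL/\rho(\epsilon-2\eta)\rfloor .$$

Thus $|T|\le(p_\eta+o(1))L$ for constants $p_\eta$ that decrease to $p$ as $\eta\to0$. By (2) and (C2),

$$\frac1L\sum_{i\notin T}a_i\le\zeta:=\frac1{L\eta^2}\sum_is_i^2=o(1),$$

where $\zeta$ does not depend on $f$. It follows that $\bar a\le|T|/L+\zeta$. The Cauchy–Schwarz inequality on $T$ gives

$$(\bar a-\zeta)_+^2\le\frac{|T|}L\,(\mathrm{VCRA}+\bar a^2).$$

Letting $\eta\to0$ proves (4). If $p<1$, a positive fraction of the classes lies outside $T$, so $\min_ia_i=o(1)$.

For attainment when $L\to\infty$, fix $p'<p$. Apply Theorem 5.4 to $\lfloor p'L\rfloor$ classes with $\epsilon_1=\epsilon+2\eta$. For small $\eta$ the size is at most $B$, and (2) gives accuracy $1-o(1)$ on all but $o(L)$ of these classes. The other labels are never predicted. Now let $p'\uparrow p$ slowly.

For the Gaussian mixture with $L$ fixed, use the last part of Theorem 5.4 with $pL$ classes. The condition on $bL/\rho(\epsilon)$ ensures that $(pL-1)\rho(\epsilon)<bL$, which leaves room for $\eta$. $\square$

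## A.5 Proof of Theorem 5.6

**The function $r^*$.** Put $\phi(y)=\log H(e^y)$ and $\chi(y)=\log\rho(e^y)$. The series $\rho(t)=\sum_{j\ge1}(2t^2)^j/(2j)$ shows that $\chi$ is strictly convex and $\chi'\ge2$. So

$$\psi_\epsilon(y)=\phi(\log\epsilon-y)-\chi(y)$$

is strictly concave. It tends to $-\infty$ at both ends of its domain, using $t^2H(t)\to0$ at the left end. Its unique maximizer $y=\log r^*(\epsilon)$ solves

$$-\phi'(\log\epsilon-y)=\chi'(y).$$

The function $-\phi'$ is strictly increasing and tends to zero at $-\infty$. Hence $r^*$ is strictly increasing, and $r^*(\epsilon)=O(\epsilon)$ as $\epsilon\to0$.

**Limits of margin profiles.** Let $r_i$ be the margins for inputs without contrast. All claims concern convergence in probability, so we may pass to subsequences along which the relevant events and limits hold almost surely. Fix such a realization, and let $\pi$ be any subsequential limit of the empirical law of the $(r_i)_+$. Set $\rho=\infty$ on $[1/\sqrt2,1]$.

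For rational $\eta>0$, apply Theorem 5.3 to the grid $\epsilon_l=l\eta<1/\sqrt2$. Put $\rho_\eta(t)=\max\{\rho(\epsilon_l):\epsilon_l+\eta<t\}$, with value zero if no $l$ qualifies. Assigning each class to its largest qualifying $l$ gives

$$\frac1L\sum_i\rho_\eta(r_i)\le b+O_\eta(1/L).$$

The function $\rho_\eta$ is lower semicontinuous, so $\int\rho_\eta\,d\pi\le b$. Letting $\eta\to0$ and using Fatou's lemma yields

$$\int\rho\,d\pi\le b.\tag{7}$$

In particular, only $o(L)$ classes have $r_i>0.9$.

By scale invariance, the robust accuracy of class $i$ with contrast is $\mathbb E_Sa_i(f,\epsilon/S)$. Suppose $r_i\le0.9$ and $\eta<0.1$. By (2) and monotonicity in the radius, this accuracy differs from $H(\epsilon/(r_i)_+)$ by at most

$$\sup_t\mathbb P(|\epsilon/S-t|\le\eta)+s_i^2/\eta^2,$$

where $H(\infty)=0$. The first term tends to zero with $\eta$, since $S$ has no atoms. Therefore the limiting law of the class-wise accuracies at radius $\epsilon$ is the image of $\pi$ under $t\mapsto H(\epsilon/t)$.

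**Parts (i) and (ii).** Let $g(t)=H(\epsilon_{train}/t)$. We maximize $\int g\,d\pi$ subject to (7).

Suppose first that $r=r^*(\epsilon_{train})$. Then $g(t)\le g(r)\rho(t)/\rho(r)$, with equality only at $t=0$ and $t=r$. Thus $\int g\,d\pi\le pg(r)$, with equality only for $\pi=p\delta_r+(1-p)\delta_0$.

Suppose next that $r=\rho^{-1}(b)>r^*(\epsilon_{train})$, so that $p=1$. As a function of $\log\rho$, the function $\log g$ is concave and strictly increasing, being a composition of two such functions. Its slope $\lambda$ at $r$ is less than one, because $r>r^*(\epsilon_{train})$. Hence $g(t)\le g(r)(\rho(t)/b)^\lambda$ with $0<\lambda<1$. Jensen's inequality and (7) give $\int g\,d\pi\le g(r)$, with equality only for $\pi=\delta_r$.

In both cases Theorem 5.4 attains the bound, by serving slightly fewer than $pL$ classes at radius $r$ and letting the slack tend to zero. This proves (i). The uniqueness of the optimal $\pi$ proves (ii).

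**Part (iii).** The limit of $\bar a$ is $A=b\exp\psi_{\epsilon_{test}}(\log r)$, and the limit of VCRA is $A^2(\rho(r)/b-1)$. While $r=\rho^{-1}(b)$, the first is constant and the second is zero. After that, $r=r^*(\epsilon_{train})$ increases strictly and is at most $r^*(\epsilon_{test})$. Both $\psi_{\epsilon_{test}}(\log r)$ and $\rho(r)$ increase strictly on this range. $\square$

## A.6 The Examples

For the Gaussian mixture, take $\mathcal U=\{1\}$. By (F2), $s_i^2\le\sigma^2/d$.

For spherical harmonics, the addition theorem gives $|\varphi|=1$. It also shows that the differential $D\varphi(z)$ is $\sqrt\Lambda$ times an isometry, where $\Lambda=q(q+\kappa-2)/(\kappa-1)=O(q)$. A $(1/d)$-net of the sphere has $e^{O(\kappa\log d)}$ points, and its image under $\varphi$ satisfies (C1).

The Gaussian and spherical Poincaré inequalities give

$$s_i^2\le\frac{\sigma^2}d+\frac{\mathbb E_z\|W_iD\varphi(z)\|_{op}^2}{\kappa-1}.$$

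For fixed $z$, the matrix $W_iD\varphi(z)/\sqrt\Lambda$ is a $d\times(\kappa-1)$ Gaussian matrix with entries of variance $1/d$. Its expected squared operator norm is $O(1)$. Thus $\mathbb Es_i^2=O(1/d+q/\kappa)\to0$, which is (C2). $\square$

# B Proof of Theorem 6.1

## B.1 The Converse

Split the noise variance as $\sigma^2=\vartheta^2+\sigma_1^2$, with $\vartheta=\sqrt{\mu\sigma}$. Then $h=\mu/\vartheta\to0$ and $\sigma_1/\sigma\to1$. Let $\nu$ be the law of $v+\vartheta\xi$ for uniform $v\in\{\pm\mu\}^d$. Each coordinate has density proportional to $e^{-y^2/(2\vartheta^2)}\cosh(\mu y/\vartheta^2)$. So (F2) applies to $\nu$ with $\theta=\vartheta^2/(1-h^2)$.

**One coordinate.** Let $s$ be a random sign with mean $\beta$, and let $\tilde\beta$ be $\beta$ clipped to $[-u,u]$. Let $Q_\beta$ be the law of $h(s-\tilde\beta)+Z$, where $Z$ is an independent standard normal variable. Its density relative to $Q_0$ is

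$$\ell(y)=e^{-\tilde\beta hy-\tilde\beta^2h^2/2}\;\frac{\cosh(hy+\tilde\beta h^2)+\beta\sinh(hy+\tilde\beta h^2)}{\cosh(hy)} .$$

Since $|\tilde\beta|\le|\beta|$, Taylor expansion gives

$$\ell(y)=1+(\beta-\tilde\beta)hy+O(|\beta|h^2e^{2|y|}),$$

uniformly for $h\le1$. For $\ell\ge0$ we have $\ell\log\ell-\ell+1\le\frac12(\ell-1)^2+|\ell-1|^3$. Using also $I(\beta)\ge\beta^2/2$, we obtain, uniformly in $\beta$,

$$\mathrm{KL}(Q_\beta\|Q_0)\le\frac{h^2}2(|\beta|-u)_+^2+O(\beta^2h^3)\le(1+o(1))\frac{h^2I(\beta)}{2c(u)}.\tag{8}$$

**One class.** Fix $f$, and put $g_i(y)=\Phi^{-1}(\mathbb P(f(y+\sigma_1\xi)=i))$. Classes with a null decision region have accuracy zero and may be ignored. The numbers $\mathbb E_\nu\Phi(g_i)$ sum to one. So all but $L/\log L$ classes satisfy $\mathbb E_\nu\Phi(g_i)\le(\log L)/L$. Call these classes ordinary, and fix one of them.

By (F2) and (F3), $\operatorname{Var}_\nu g_i=o(1)$. Hence $g_i\ge\mathbb E_\nu g_i-1$ with $\nu$-probability at least $1/2$. This gives $\Phi(\mathbb E_\nu g_i-1)\le2(\log L)/L$, and therefore

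$$\mathbb E_\nu g_i\le-(1-o(1))\sqrt{2\log L}.\tag{9}$$

Let $A\subset\{\pm\mu\}^d$ be the set of means for which $a_i\ge a$, and suppose that it has probability $e^{-K}>0$. Draw $v$ uniformly from $A$. Writing $v(t)$ for its coordinates, put

$$\beta_t=\mathbb E[v(t)\mid v(1),\dots,v(t-1)]/\mu,\qquad Y_t=v(t)-\mu\tilde\beta_t+\vartheta Z_t,$$

with independent standard normal $Z_t$. The chain rule gives $\sum_t\mathbb EI(\beta_t)=K$. Given the earlier coordinates of $v$ and $Y$, the variable $Y_t/\vartheta$ has law $Q_{\beta_t}$. The chain rule, convexity of relative entropy and (8) therefore give

$$\mathrm{KL}(\operatorname{law}(Y)\|\nu)\le(1+o(1))\frac{h^2K}{2c(u)} .$$

The shift $-\mu\tilde\beta$ has $\ell_\infty$ norm at most $\epsilon$, so it is a permitted attack. Hence $\mathbb E[\Phi(g_i(Y))\mid v]\ge a$ for every $v\in A$. The conditional variance of $g_i(Y)$ is at most $\vartheta^2/\sigma_1^2=o(1)$, and $\Phi$ is Lipschitz. So eventually $\mathbb Eg_i(Y)\ge\Phi^{-1}(a/2)$. Combining this with (9), (F2) and (F3),

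$$(1-o(1))\sqrt{2\log L}\le\mathbb Eg_i(Y)-\mathbb E_\nu g_i\le\frac{\mathcal W_2(\operatorname{law}(Y),\nu)}{\sigma_1}\le(1+o(1))\frac\mu\sigma\sqrt{\frac K{c(u)}} .$$

Thus $K\ge(1-o(1))R_\infty$, uniformly in $f$ and in the ordinary class $i$.

**All classes.** For fixed $f$, the events $a_i\ge a$ are independent. Fix $\eta>0$. The probability that some $f\in\mathcal F$ has $a_i\ge a$ on at least $(p+\eta)L$ ordinary classes is at most

$$2^L\exp\big(B-(1-o(1))(p+\eta)LR_\infty\big).$$

This tends to zero because $R_\infty\to\infty$. The bounds (4) follow as in Appendix A.4, on letting $a\to0$.

## B.2 The Construction

Fix $\beta\in(u,1)$ and $\eta>0$. Use only the first

$$m=\Big\lceil\frac{2(1+\eta)\sigma^2\log L}{\mu^2(\beta-u)^2}\Big\rceil$$

coordinates. Eventually $m\le d$. A uniform sign vector has inner product at least $\beta m$ with a given sign vector with probability $\alpha=e^{-mI(\beta)+o(m)}$. Draw $\lceil m/\alpha\rceil$ such vectors. The probability that some sign vector has no match among them is at most $2^me^{-m}<1$. Fix a codebook in which every sign vector has a match.

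For each served class $i$, multiply $v_i/\mu$ coordinatewise by an independent uniform sign mask. Find a matching codeword, and multiply it by the same mask. The resulting vectors $w_i$ are independent and uniform, and $\langle w_i,v_i\rangle\ge\beta\mu m$. Classify by the largest $\langle w_i,x\rangle$ among the served classes.

Let $x$ come from class $i$, and put $y_t=w_i(t)x(t)-\epsilon$. Since $\mu\sqrt m/\sigma\to\infty$ and $\mu/\sigma\to0$, we have

$$\sum_ty_t\ge(1-o(1))(\beta-u)\mu m,\qquad\sum_ty_t^2=(1+o(1))\sigma^2m .$$

For $j\ne i$, the signs $e_t=w_i(t)w_j(t)$ are independent and uniform given $y$, and

$$\min_{\|\delta\|_\infty\le\epsilon}\langle w_i-w_j,x+\delta\rangle=\sum_t(1-e_t)y_t .$$

By Hoeffding's inequality, the conditional probability that this minimum is nonpositive is at most

$$\exp\Big(-\frac{(\sum_ty_t)^2}{2\sum_ty_t^2}\Big)\le L^{-1-\eta+o(1)} .$$

A union bound over $j$ shows that the expected robust error of each served class tends to zero. Fix the masks by averaging. By Markov's inequality, all but $o(L)$ served classes then have robust accuracy $1-o(1)$, with probability tending to one.

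Each served class costs $(1+o(1))mI(\beta)$ nats. Choosing $\beta$ and $\eta$ makes the ratio of this cost to $R_\infty$ arbitrarily close to one. A diagonal choice therefore serves $(p-o(1))L$ classes within size $B$. $\square$
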